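\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\MUC}{\textnormal{\textsc{Min-UnCoverage}}}
\newcommand{\SC}{\textnormal{\textsc{Set Cover}}}
\newcommand{\PSC}{\textnormal{\textsc{Partial Set Cover}}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\gain}{\operatorname{gain}}
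\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\title{A Dichotomy for Minimizing Uncovered Elements\\
over Unions of Set Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\MUC{} asks for $k$ sets that leave as little weight uncovered as possible.
Kar, Saha, and Sahu gave an efficient parameterized approximation scheme
(EPAS) for set systems of bounded semi-ladder index, and showed that bounded
VC dimension allows no finite-factor FPT approximation unless $\FPT=\Wone$.
We locate the boundary between these two cases for inputs that combine several
structured families.

Call a sequence of sets a \emph{two-way semi-ladder} if no member contains the
intersection of its successors, and none contains the intersection of its
predecessors. Fix a hereditary class $\cC$ of set systems. We consider
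inputs whose family is a union of $r$ families from $\cC$, up to duplicated
and uncovered elements, with parameter $k+r$. If the two-way semi-ladders in
$\cC$ have bounded length, then a deterministic FPT algorithm finds $k$ sets
whose uncovered weight exceeds the optimum by at most $\eps$ times the weight
that one further set can cover. This guarantee yields an FPT algorithm for
\SC, an EPAS for weighted \MUC, and an FPT algorithm that reaches the optimum
coverage of $k$ sets with $k+1$ sets. If their length is unbounded, then \SC{}
is $\Wone$-hard on these inputs, and none of the three algorithms exists unless
$\FPT=\Wone$.

The algorithm needs only a bound on a Helly number of the set system. We derive
such a bound from Ramsey's theorem, so the resulting parameter dependence is
large. For a single class, without unions, we prove weaker guarantees. On every
proper hereditary class on which \SC{} is FPT, randomized FPT algorithms
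approximate \MUC{} within $1+\delta k$ for any fixed $\delta>0$, and meet with
$2k$ sets any coverage target that $k$ sets can meet.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a family of sets over a weighted ground set and a budget $k$, one can ask
three questions. \SC{} asks whether $k$ sets cover every element. \MUC{} keeps
the budget and asks for $k$ sets that approximately minimize the uncovered
weight. \PSC{} keeps a coverage target that $k$ sets can meet, and asks to meet
it with few additional sets. On unrestricted inputs, all three are intractable
when parameterized by $k$. The common goal of recent work on them is to
identify the structure that makes them tractable.

Bounded semi-ladder index, a notion due to Fabia\'nski et al.~\cite{FPST}, is
sufficient for all three. On such inputs, Guillemot~\cite{Guillemot} solved
\SC{} in FPT time. Kundu et al.~\cite{KSSU}, extending Jain et
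al.~\cite{Jain}, solved \PSC{} with $k+1$ sets. Kar, Saha, and Sahu~\cite{KSS}
gave an efficient parameterized approximation scheme (EPAS) for \MUC. Bounded
VC dimension is not sufficient for any of these guarantees unless
$\FPT=\Wone$~\cite{BKMN,KSS,KSSU}. The gap between the two conditions is
wide: a single chain of nested sets already has unbounded semi-ladder index.
We ask where in this gap tractability ends, and whether it ends at the same
place for the three problems.

\paragraph*{Structural restrictions.}
The five restrictions compared in~\cite{KSS} are bounded frequency, bounded set
size, biclique-freeness, bounded semi-ladder index, and bounded VC dimension.
Each is preserved when sets or elements are deleted. Each is also preserved,
with a larger bound, when two families are merged into one. We study
restrictions with these two features in general. For a hereditary class $\cC$,
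let $\cC^{(r)}$ consist of the set systems whose family can be split into at
most $r$ subfamilies that belong to $\cC$. In deciding whether a subfamily
belongs to $\cC$, we ignore the elements that it does not cover and identify
the elements that it does not distinguish.

The deciding pattern is a sequence of sets that is a semi-ladder when read in
either direction. We call $S_1,\ldots,S_\ell$ a \emph{two-way semi-ladder} if
\begin{equation}
\label{eq:twoway}
  S_i\not\supseteq\bigcap_{j>i}S_j\quad\text{for all }i<\ell,
  \qquad
  S_i\not\supseteq\bigcap_{j<i}S_j\quad\text{for all }i>1.
\end{equation}
The \emph{two-way index} of a set system is the largest length of such a
sequence. It is bounded whenever the semi-ladder index is bounded. It is also
bounded for laminar families, for the paths that start at the root of a tree,
and for rays covering points in Euclidean space, all of which have unbounded
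semi-ladder index (Observation~\ref{obs:index}).

\paragraph*{Our results.}
Our main result (Theorem~\ref{thm:dichotomy}) is the following dichotomy. It
holds for every hereditary class $\cC$, with inputs from $\cC^{(r)}$ and
parameter $k+r$.
\begin{itemize}
\item If $\cC$ has bounded two-way index, then \SC{} is FPT, weighted \MUC{}
  has an EPAS, and weighted \PSC{} can be solved with $k+1$ sets in FPT time.
  All three algorithms are deterministic.
\item Otherwise \SC{} is $\Wone$-hard. Unless $\FPT=\Wone$, no FPT algorithm
  approximates \MUC{} within any finite factor or solves \PSC{} with $k+1$
  sets. If $\cC$ is closed under disjoint unions, this holds already for $r=4$.
\end{itemize}
In this setting, therefore, the three problems have the same boundary. It also
follows that, unless $\FPT=\Wone$, the two-way index is the most general
parameter that makes them tractable, among hereditary parameters that remain
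bounded when families are merged and when duplicated or uncovered elements are
added (Corollary~\ref{cor:parameter}).

\paragraph*{One guarantee for the three problems.}
For a solution $T$, let $\miss(T)$ be the weight that it leaves uncovered, and
let $\gain(T)$ be the largest part of that weight contained in one set. The
positive results all come from an algorithm that returns $k$ sets with
\begin{equation}
\label{eq:guarantee}
  \miss(T)\le\OPT+\eps\cdot\gain(T).
\end{equation}
Since $\gain(T)\le\miss(T)$, this is an approximation scheme. Adding the best
further set removes the excess altogether.

We obtain \eqref{eq:guarantee} for every set system of bounded \emph{Helly
number} (Theorem~\ref{thm:epas}). This condition says that if no choice of one
set from each of $k$ lists covers a collection of elements, then a bounded
number of those elements already cannot be covered. We then prove that bounded
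two-way index implies bounded Helly number (Theorem~\ref{thm:helly}). That
proof uses the hypergraph Ramsey theorem, and the resulting running time is a
tower whose height grows with the index. On inputs of bounded semi-ladder
index, the earlier algorithms are much faster.

The scheme of~\cite{KSS} repeatedly commits one of the $k$ sets to contain a
new element, and the semi-ladder index bounds the number of commitments. No
such bound is available here. We instead compute many crude solutions whose
avoidable errors are almost disjoint. The Helly property then shows that a
nearly optimal solution can be assembled from $k$ sets taken from $k$
\emph{different} crude solutions.

\paragraph*{Arbitrary hereditary classes.}
A class can be easy although its unions are hard; intervals on a line are an
example. We do not classify single classes. We do show that, on a single
hereditary class, hardness of \SC{} is the only obstacle to a finite
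approximation factor when randomization is allowed. If \SC{} is FPT on the
class, then weighted \MUC{} has a randomized FPT $(1+\delta k)$-approximation
for every fixed $\delta>0$ (Theorem~\ref{thm:linear}). This is a converse to
the zero-optimum barrier, on which all objective-value lower bounds
in~\cite{KSS} rest. If moreover the class omits some set system, then weighted
\PSC{} can be solved with $2k$ sets in randomized FPT time
(Theorem~\ref{thm:twok}). Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}Xlll@{}}
\toprule
\textbf{Inputs} & \SC & \MUC & \PSC\\
\midrule
Bounded semi-ladder index & FPT~\cite{Guillemot} & EPAS~\cite{KSS}
  & $k+1$ sets~\cite{KSSU}\\
\midrule
Bounded Helly number & FPT & EPAS & $k+1$ sets\\
$\cC^{(r)}$, $\cC$ of bounded two-way index & FPT & EPAS & $k+1$ sets\\
$\cC^{(r)}$, any other hereditary $\cC$ & $\Wone$-hard & no finite factor
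  & not $k+1$ sets\\
Proper hereditary class & assumed FPT & $1+\delta k$ & $2k$ sets\\
\bottomrule
\end{tabularx}
\caption{Guarantees in FPT time. All rows after the first are proved here. The
parameter is $k$ together with the structural bound or $r$. The negative
entries assume $\FPT\ne\Wone$, and the algorithms in the last row are
randomized.}
\label{tab:results}
\end{table}

\paragraph*{Related work.}
The closest work on exact covering is by Cheng, Mock, and
Rossmanith~\cite{CMR}. They use a Helly property to solve \textsc{Dominating
Set} and \SC{} in FPT time when co-matchings and double-ladders are excluded.
Their argument bounds the co-matching index of unions of $k$ sets, which in turn
bounds our Helly number. Theorem~\ref{thm:epas} therefore extends their result
from \SC{} to the other two problems. Their condition does not survive merging
families: it fails for the prefixes and suffixes of a linear order, a system of
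two-way index at most two. The patterns in our hardness proof are theirs with
the roles of sets and elements exchanged.

We use several known tools: the reweighting method of
Clarkson~\cite{Clarkson}, the local-ratio method of Bar-Yehuda and
Even~\cite{BE}, and the packing bound of Haussler~\cite{Haussler}. Guessing
approximate traces of the optimal sets is the basis of the schemes for
\textsc{Maximum Coverage} in bounded VC dimension~\cite{BKL,BCM}. In learning
theory, Bousquet et al.~\cite{BHMZ} use a Helly-type number to replace a vote
among hypotheses by one hypothesis from the class; Lemma~\ref{lem:mix} is in
the same spirit. The sampling behind Theorem~\ref{thm:linear} follows Kearns and
Li~\cite{KL} and Aronov and Har-Peled~\cite{AH}. Bringmann et al.~\cite{BCFK}
proved a related equivalence between approximation and testing for optimum
zero in fine-grained complexity.

\paragraph*{Organization.}
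Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:helly} bounds
the Helly number, and Section~\ref{sec:epas} presents the algorithm.
Section~\ref{sec:hard} proves the lower bound and completes the dichotomy.
Section~\ref{sec:general} treats arbitrary hereditary classes.

\section{Preliminaries}
\label{sec:prelim}

A set system $(U,\cS)$ consists of a finite ground set and a finite family of
its subsets, possibly with repetitions. A class of set systems is
\emph{hereditary} if it is closed under isomorphism and under deleting sets or
elements. It is \emph{proper} if it omits some set system.

An instance also contains a budget $k\ge1$ and positive rational element
weights $w$, encoded in binary. We scale the weights to integers, assume
$\cS\ne\emptyset$, and write $N$ for the input size. A \emph{solution} is a
tuple $T=(S_1,\ldots,S_k)\in\cS^k$; repetitions are allowed. Write
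$\bigcup T=S_1\cup\cdots\cup S_k$ and
\[
  \miss(T)=w\Bigl(U\setminus\bigcup T\Bigr),\qquad
  \gain(T)=\max_{S\in\cS}w\Bigl(S\setminus\bigcup T\Bigr),\qquad
  \OPT=\min_T\miss(T).
\]
An EPAS finds $T$ with $\miss(T)\le(1+\eps)\OPT$ in time $f\cdot N^{O(1)}$,
where $f$ is a computable function of $\eps$ and the parameter. A finite-factor
approximation may have any ratio that is a computable function of the
parameter. An algorithm \emph{solves \PSC{} with $k'$ sets} if, given
$t\ge\OPT$, it finds at most $k'$ sets that leave weight at most $t$ uncovered.

\begin{definition}[Unions of a class]
The \emph{reduced form} of a set system is obtained by deleting the elements
that lie in no set, and then keeping one element from each group of elements
that lie in exactly the same sets. The class $\cC^{(r)}$ contains $(U,\cS)$ if
$\cS$ can be partitioned into at most $r$ subfamilies $\cS_i$ such that the
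reduced form of each $(U,\cS_i)$ lies in $\cC$.
\end{definition}

The number $r$ is part of the input. Our algorithms do not need the partition.

\begin{definition}[Semi-ladder index and two-way index]
A \emph{semi-ladder} of length $\ell$ consists of sets $S_1,\ldots,S_\ell$ and
elements $u_1,\ldots,u_\ell$ with $u_i\notin S_i$ and $u_i\in S_j$ for all
$j>i$. A \emph{two-way semi-ladder} is a sequence of sets satisfying
\eqref{eq:twoway}. The \emph{semi-ladder index} and the \emph{two-way index}
are the respective maximum lengths.
\end{definition}

\begin{observation}
\label{obs:index}
The two-way index has the following properties.
\begin{enumerate}
\item If it is at most $d$ on $\cC$, then it is at most $rd$ on $\cC^{(r)}$.
\item It is at most the larger of $1$ and the semi-ladder index.
\item It is at most $2$ for laminar families and for paths that start at the
  root of a tree. It is at most $4$ for rays covering a finite set of points.
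\end{enumerate}
\end{observation}

\begin{proof}
Condition \eqref{eq:twoway} is unaffected by passing to the reduced form, and it
is inherited by subsequences. This gives (1). For (2), let $\ell\ge2$, take
$u_i\in\bigcap_{j>i}S_j\setminus S_i$ for $i<\ell$, and take
$u_\ell\in\bigcap_{j<\ell}S_j\setminus S_\ell$.

For (3), the members of a two-way semi-ladder are pairwise incomparable. If the
length is three, then $S_1\cap S_2$ and $S_2\cap S_3$ are incomparable as well.
In a laminar family both intersections would be empty, and for root paths both
are initial segments of $S_2$. For rays, $S_3,\ldots,S_\ell$ all contain the two
distinct points $u_1,u_2$, so they lie on one line. The rays on a line form two
chains, and hence $\ell-2\le2$.
\end{proof}

\begin{definition}[Helly number]
Let $\cP_1,\ldots,\cP_k$ be nonempty subfamilies of $\cS$, called
\emph{lists}. A \emph{transversal} is a tuple in
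$\cP_1\times\cdots\times\cP_k$. A set $X\subseteq U$ is \emph{coverable} if some
transversal covers it. An \emph{obstruction} is an inclusion-minimal set that
is not coverable. The \emph{Helly number} $h_k(\cS)$ is the least $h\ge1$ such
that, for all choices of $k$ lists, every obstruction has at most $h$ elements.
\end{definition}

If $\{x_1,\ldots,x_\ell\}$ is an obstruction, then for every $i$ some
transversal covers all of its elements except $x_i$. These transversals and
elements form a co-matching for unions of $k$ sets, which is the pattern bounded
in~\cite{CMR}.

Recall that $Z\subseteq U$ is \emph{shattered} if every subset of $Z$ has the
form $S\cap Z$ with $S\in\cS$. The \emph{VC dimension} is the largest size of a
shattered set.

\begin{observation}
\label{obs:vc}
If $h_k(\cS)\le h$, then $(U,\cS)$ has VC dimension at most $h$. Moreover, the
elements of $U$ have at most $(p+1)^{h+1}$ different membership patterns with
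respect to any $p$ sets of $\cS$.
\end{observation}

\begin{proof}
Suppose that $Z=\{z_1,\ldots,z_\ell\}$, that $S_0\cap Z=\emptyset$, and that
$S_i\cap Z=Z\setminus\{z_i\}$ for $i\in[\ell]$. Then $Z$ is an obstruction for
the lists $\cP_1=\{S_1,\ldots,S_\ell\}$ and $\cP_2=\cdots=\cP_k=\{S_0\}$, so
$\ell\le h$. This configuration exists if $\ell$ elements are shattered. It also
exists if all $2^{\ell+1}$ membership patterns occur for some $\ell+1$ sets.
Thus the VC dimension is at most $h$, and that of the dual system is at most
$h+1$. The Sauer--Shelah lemma, applied to the dual, gives the second statement.
\end{proof}

Haussler's packing bound~\cite{Haussler} states the following. In a set system
of VC dimension at most $h$ with a probability measure on its elements, a
subfamily whose pairwise symmetric differences have measure greater than
$\rho\in(0,1]$ has at most $e(h+1)(2e/\rho)^h$ members.

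\begin{lemma}[Clustering]
\label{lem:cluster}
Let $(U,\cS)$ have VC dimension at most $h$, where $h\ge1$. Let $\mu$ be a
nonnegative weight function with $\mu(U)\le B\Delta$, where $B\ge1$ and
$\Delta>0$. In polynomial time, $\cS$ can be partitioned into $(2B)^{O(h)}$
clusters such that $\mu(S\mathbin{\triangle}S')\le\Delta$ whenever $S$ and $S'$
lie in the same cluster.
\end{lemma}

\begin{proof}
Greedily choose a maximal subfamily whose pairwise symmetric differences have
weight greater than $\Delta/2$. Haussler's bound limits its size. Assign each
set to a chosen set at distance at most $\Delta/2$.
\end{proof}

\section{The Helly Number under Bounded Two-Way Index}
\label{sec:helly}

A large obstruction supplies many transversals, each of which misses only one of
its elements. We pass to a subsequence on which every coordinate has a preferred
end: the set at that end contains every element that occurs often in the
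coordinate. The sets at the preferred ends then cover the whole obstruction.

\begin{theorem}
\label{thm:helly}
There is a computable function $R$ such that, for all $k,d\ge1$, every set
system of two-way index at most $d$ satisfies $h_k(\cS)\le R(k,d)$.
\end{theorem}

\begin{proof}
Put $m=(k+2)d+1$. By Ramsey's theorem, there is a computable number $R(k,d)$
such that every coloring of the $(d+1)$-subsets of $R(k,d)$ or more indices with
$4^k$ colors has a monochromatic set of $m$ indices. Suppose that some lists have
an obstruction $X=\{x_1,\ldots,x_M\}$ with $M\ge R(k,d)$. For each $i$, let
$T^i=(S^i_1,\ldots,S^i_k)$ be a transversal that covers $X\setminus\{x_i\}$.
Color $i_0<\cdots<i_d$ by recording, for every $j\in[k]$, which of the
inclusions
\[
  (\mathrm L_j)\quad S_j^{i_0}\supseteq S_j^{i_1}\cap\cdots\cap S_j^{i_d},
  \qquad\qquad
  (\mathrm R_j)\quad S_j^{i_d}\supseteq S_j^{i_0}\cap\cdots\cap S_j^{i_{d-1}}
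\]
hold. Keep the transversals of a monochromatic set and rename them
$T^1,\ldots,T^m$, in their original order. Every element of $X$ is covered by at
least $m-1$ of them.

For each $j$, at least one of $(\mathrm L_j)$ and $(\mathrm R_j)$ holds for all
$(d+1)$-subsets of $[m]$. Suppose instead that both always fail, and let
$d+1\le i\le 2d+1$. Since $m\ge3d+1$, there are $d$ indices on each side of $i$.
The set $S_j^i$ contains neither the intersection of the next $d$ sets of
coordinate $j$ nor the intersection of the previous $d$ sets. An intersection
of fewer sets is only larger. Hence $S_j^{d+1},\ldots,S_j^{2d+1}$ is a two-way
semi-ladder of length $d+1$, a contradiction.

Let $A_j=S_j^1$ if $(\mathrm L_j)$ always holds, and let $A_j=S_j^m$ otherwise.
Consider any $x\in X$. Since $m-1\ge kd$, there are a coordinate $j$ and $d$
indices $i$ with $x\in S_j^i$. If the index of $A_j$ is among them, then
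$x\in A_j$. If it is not, then the inclusion used to choose $A_j$ gives
$x\in A_j$. So the transversal $(A_1,\ldots,A_k)$ covers $X$, which is
impossible.
\end{proof}

\section{An EPAS for Weighted \MUC{} with Bounded Helly Number}
\label{sec:epas}

Throughout this section, the algorithm is given an integer $h\ge h_k(\cS)$.

\paragraph*{Algorithmic idea.}
We first obtain an $h$-approximation that respects lists. We then improve a
current solution $T$ by running this approximation for a bounded number of
rounds. The elements on which some earlier round differs from $T$ form a region
$W$ whose weight is a bounded multiple of $\gain(T)$. We can therefore afford to
guess, very accurately, how each optimal set meets $W$, and to impose the
guesses as lists. Each round then behaves like the optimum on $W$, so it makes
almost all of its mistakes in a new place. Finally, we take the $k$ sets from
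different rounds. The Helly property removes the mistakes, and the use of
different rounds keeps the newly covered weights from overlapping.

\begin{lemma}[Covers and obstructions]
\label{lem:zero}
Given lists and a set $X\subseteq U$, one can find a transversal that covers
$X$, or an obstruction contained in $X$, in time $(2hk)^{O(hk)}N^{O(1)}$.
\end{lemma}

\begin{proof}
We first decide whether a nonempty set $X$ is coverable. Start with weights
$\mu=1$ on $X$ and $\mu=0$ elsewhere, and repeat the following step. Apply
Lemma~\ref{lem:cluster} with $\Delta=\mu(X)/(3hk)$. In each list, keep one
representative of every cluster that meets the list. Search the transversals
of representatives for one that misses $\mu$-weight at most $\mu(X)/(3h)$. If
there is none, report that $X$ is not coverable. Otherwise, double the weights
of the elements missed by the transversal found.

If a transversal covers $X$, then its representatives miss weight at most
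$k\Delta$, so every step succeeds. Suppose instead that $X$ contains an
obstruction $Q$. Each successful step doubles a weight in $Q$, and $|Q|\le h$.
After $s$ successful steps,
\[
  2^{s/h}\le\mu(X)\le|X|\Bigl(1+\frac1{3h}\Bigr)^s\le|X|\,e^{s/(3h)}.
\]
Since $\ln2>2/3$, this gives $s\le3h\ln|X|$. Thus
$\lfloor3h\ln|X|\rfloor+1$ steps decide whether $X$ is coverable.

If it is, replace the lists one at a time by singletons that keep $X$ coverable.
If it is not, delete elements as long as the remaining set is not coverable.
Either process uses polynomially many decisions.
\end{proof}

\begin{lemma}[A crude approximation]
\label{lem:crude}
Given lists and a set $X\subseteq U$, one can find in time
$(2hk)^{O(hk)}N^{O(1)}$ a transversal $T$ such that
$w(X\setminus\bigcup T)\le h\cdot w(X\setminus\bigcup T')$ for every transversal
$T'$.
\end{lemma}

\begin{proof}
Give each $x\in X$ the residual weight $w(x)$. As long as the elements of
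positive residual weight are not coverable, use Lemma~\ref{lem:zero} to find an
obstruction $Q$ among them. Let $y_Q$ be the least residual weight in $Q$, and
subtract $y_Q$ from every element of $Q$. After at most $|X|$ steps, we obtain a
transversal $T$ that misses only elements of $X$ with residual weight zero. Their
original weight is at most $\sum_Q|Q|y_Q\le h\sum_Qy_Q$. Every transversal misses
an element of each $Q$, and at most $w(x)$ has been subtracted from any $x$. So
every transversal misses weight at least $\sum_Qy_Q$ in $X$.
\end{proof}

The next lemma is used only in the analysis.

\begin{lemma}[Mixing solutions]
\label{lem:mix}
There is a computable integer $M_0=(2k)^{O(h)}$ with the following property. Let
$T^i=(S^i_1,\ldots,S^i_k)$, $i\in[M_0]$, be solutions, and suppose that each
element of $Z\subseteq U$ is missed by at most one of them. Then there are
pairwise distinct indices $i_1,\ldots,i_k$ with
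$Z\subseteq S_1^{i_1}\cup\cdots\cup S_k^{i_k}$.
\end{lemma}

\begin{proof}
Choose $M_0=(2k)^{ch}$, with an absolute constant $c$ large enough that
\begin{equation}
\label{eq:M}
  (kM_0+2)^{h(h+1)}\cdot k\cdot\exp\bigl(-(M_0-h)/k^{h+1}\bigr)<1.
\end{equation}
Elements that have the same membership pattern in the $kM_0$ sets are covered
together. By Observation~\ref{obs:vc}, we may therefore assume that
$|Z|\le(kM_0+1)^{h+1}$. Then $Z$ has at most $(kM_0+2)^{h(h+1)}$ subsets $Q$ of
size at most $h$.

Each such $Q$ is covered by at least $M_0-h$ of the solutions. By the pigeonhole
principle, there are a map $\varphi\colon Q\to[k]$ and a set $J_Q$ of at least
$(M_0-h)/k^h$ indices such that $x\in S^i_{\varphi(x)}$ for all $x\in Q$ and
$i\in J_Q$. Color the indices independently and uniformly with $k$ colors. The
probability that $J_Q$ avoids some color is at most $ke^{-|J_Q|/k}$. By
\eqref{eq:M}, there is a coloring in which every $J_Q$ receives all colors.

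Let $\cP_j=\{S^i_j: i\text{ has color }j\}$. Every $Q$ is coverable from these
lists: in coordinate $j$, take an index of color $j$ from $J_Q$. Thus $Z$
contains no obstruction, and some transversal covers it. The indices of this
transversal have different colors.
\end{proof}

\paragraph*{The improvement step.}
Fix $0<\eta\le1$ and a solution $T$ with $\gain(T)>0$. For this step, divide all
weights by $\gain(T)$, so that $\gain(T)=1$. Put
\[
  X=\bigcup T,\qquad Y=U\setminus X,\qquad
  \theta=\frac{\eta}{2k},\qquad
  M=M_0+\Bigl\lceil\frac k\theta\Bigr\rceil,\qquad
  \delta=\frac{\eta}{2k(M+2)}.
\]
Every set $S$ satisfies $w(S\cap Y)\le1$. For $W\subseteq U$, call two sets
$S,S'$ \emph{$W$-similar} if
\begin{equation}
\label{eq:similar}
  w\bigl((S\mathbin{\triangle}S')\cap W\bigr)\le\delta
  \quad\text{and}\quad
  \bigl|w((S\cap Y)\setminus W)-w((S'\cap Y)\setminus W)\bigr|\le\delta.
\end{equation}
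To partition $\cS$ into groups of pairwise $W$-similar sets, apply
Lemma~\ref{lem:cluster} with $\Delta=\delta$ to the restriction of $w$ to $W$.
Then split each cluster according to
$\lfloor w((S\cap Y)\setminus W)/\delta\rfloor$.

\begin{algorithm}[ht]
\caption{$\textsc{Improve}(T,\eta)$}
\label{alg:improve}
\begin{algorithmic}[1]
\State $W_0\gets\emptyset$
\For{$i\gets1$ to $M$}
  \State Partition $\cS$ into groups of pairwise $W_{i-1}$-similar sets
  \State Branch over all $k$-tuples $(\cP_1,\ldots,\cP_k)$ of groups
  \State Apply Lemma~\ref{lem:crude} to these lists and $X$, obtaining
    $T^i=(S^i_1,\ldots,S^i_k)$
  \If{$w(X\setminus\bigcup T^i)>hk$}
    \State Abandon this branch
  \EndIf
  \State $W_i\gets W_{i-1}\cup(X\setminus\bigcup T^i)\cup(Y\cap\bigcup T^i)$
\EndFor
\State Record $(S_1^{i_1},\ldots,S_k^{i_k})$ for all
  $(i_1,\ldots,i_k)\in[M]^k$
\State \Return the best solution recorded in any branch
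\end{algorithmic}
\end{algorithm}

\begin{lemma}[Approximation guarantee]
\label{lem:improve}
Algorithm~\ref{alg:improve} returns a solution $A$ with
$\miss(A)\le\OPT+\eta\cdot\gain(T)$.
\end{lemma}

\begin{proof}
Let $(O_1,\ldots,O_k)$ be an optimal solution, and let $C$ be its union. From
$w(X\setminus C)+w(Y\setminus C)=\OPT\le w(Y)$, we obtain
\begin{equation}
\label{eq:loss}
  w(X\setminus C)\le w(Y\cap C)\le k.
\end{equation}
Follow the branch in which $\cP_j$ is the group of $O_j$, for every $j$ and in
every round. By Lemma~\ref{lem:crude} and \eqref{eq:loss}, this branch is never
abandoned. In it, $S^i_j$ and $O_j$ are $W_{i-1}$-similar for all $i$ and $j$.

The sets $D_i=W_i\setminus W_{i-1}$ are pairwise disjoint. Call round $i$
\emph{clean} if $w(D_i\cap Y\cap C)\le\theta$. By \eqref{eq:loss}, at most
$k/\theta$ rounds are not clean, so at least $M_0$ rounds are clean.

\emph{Coverage in $X$.} Let $E$ consist of the elements of $X\cap C$ that are
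missed in at least two rounds. If $x\in E$ is missed for the second time in round
$i$, then $x\in(O_j\setminus S_j^i)\cap W_{i-1}$ for some $j$. Hence
$w(E)\le Mk\delta$ by \eqref{eq:similar}. Apply Lemma~\ref{lem:mix} to $M_0$
clean rounds and to $Z=(X\cap C)\setminus E$. It gives distinct clean rounds
$i_1,\ldots,i_k$ such that the sets $A_j=S_j^{i_j}$ cover $Z$. The algorithm
records $A=(A_1,\ldots,A_k)$, and
\begin{equation}
\label{eq:inX}
  w\Bigl(X\cap\bigcup A\Bigr)\ge w(X\cap C)-Mk\delta.
\end{equation}

\emph{Coverage in $Y$.} Write $V_j=W_{i_j-1}$ and
$K=\bigcup_j(O_j\cap Y\cap V_j)$. Then $K\subseteq C$. By the first condition in
\eqref{eq:similar}, $A$ covers all of $K$ except for weight at most $k\delta$.

Next, let $F_j=(A_j\cap Y)\setminus V_j$. The definition of $W_{i_j}$ gives
$F_j\subseteq D_{i_j}$. The rounds are distinct, so $F_1,\ldots,F_k$ are pairwise
disjoint. Since round $i_j$ is clean, the second condition in \eqref{eq:similar}
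gives
\[
  w(F_j\setminus C)\ge w\bigl((O_j\cap Y)\setminus V_j\bigr)-\delta-\theta.
\]
The sets $F_j\setminus C$ are covered by $A$ and are disjoint from $K$. Moreover,
$Y\cap C$ is the union of $K$ and the sets $(O_j\cap Y)\setminus V_j$. Therefore,
\begin{equation}
\label{eq:inY}
\begin{aligned}
  w\Bigl(Y\cap\bigcup A\Bigr)
  &\ge w(K)+\sum_{j=1}^k w\bigl((O_j\cap Y)\setminus V_j\bigr)
      -2k\delta-k\theta\\
  &\ge w(Y\cap C)-2k\delta-k\theta.
\end{aligned}
\end{equation}
Adding \eqref{eq:inX} and \eqref{eq:inY} shows that
$\miss(A)-\OPT\le(M+2)k\delta+k\theta=\eta$.
\end{proof}

\begin{theorem}
\label{thm:epas}
Given a weighted instance, an integer $h\ge h_k(\cS)$, and $0<\eps\le1$, a
deterministic algorithm finds a solution $T$ with
$\miss(T)\le\OPT+\eps\cdot\gain(T)$ in time
\[
  \exp\bigl((2k)^{O(h)}\eps^{-1}\log(2/\eps)\bigr)\,N^{O(1)}.
\]
Consequently, with parameter $k+h$, \SC{} is FPT, weighted \MUC{} has a
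deterministic EPAS, and weighted \PSC{} can be solved with $k+1$ sets in
deterministic FPT time.
\end{theorem}

\begin{proof}
Set $\eta=\eps/2$ and start with any solution $T$. The $k$ optimal sets cover at
most $k\cdot\gain(T)$ of the weight that $T$ misses, so
\begin{equation}
\label{eq:excess}
  \miss(T)-\OPT\le k\cdot\gain(T).
\end{equation}
If $\gain(T)=0$, return $T$. Otherwise, compute $A=\textsc{Improve}(T,\eta)$. If
$\miss(A)\le\miss(T)-\eta\gain(T)$, replace $T$ by $A$ and repeat. If not, return
$T$. In this case Lemma~\ref{lem:improve} gives
$\miss(T)<\miss(A)+\eta\gain(T)\le\OPT+\eps\gain(T)$.

By \eqref{eq:excess}, every replacement multiplies $\miss(T)-\OPT$ by at most
$1-\eta/k$. In the original integer weights, this quantity is a nonnegative
integer with polynomially many bits. Thus there are at most $(k/\eta)N^{O(1)}$
replacements.

In Algorithm~\ref{alg:improve}, each completed round adds weight at most
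$(h+1)k$ to the region $W$. By Observation~\ref{obs:vc} and
Lemma~\ref{lem:cluster}, every partition therefore has $(Mhk/\eta)^{O(h)}$
groups. There are $(Mhk/\eta)^{O(hkM)}$ branches. Each uses
Lemma~\ref{lem:crude} at most $M$ times and records at most $M^k$ solutions.
Since $M\le(2k)^{O(h)}/\eta$, the running time is as stated.

For the EPAS, run the algorithm with accuracy $\eps/(1+\eps)$. Since
$\gain(T)\le\miss(T)$, we obtain $\miss(T)\le(1+\eps)\OPT$. In particular, $T$
covers $U$ whenever $\OPT=0$, which solves \SC. For \PSC, run the algorithm with
accuracy $1$ and add a set that attains $\gain(T)$. The resulting $k+1$ sets miss
weight $\miss(T)-\gain(T)\le\OPT$.
\end{proof}

Together with Theorem~\ref{thm:helly}, this gives the following.

\begin{corollary}
\label{cor:twoway}
Given a bound $d$ on the two-way index, guarantee \eqref{eq:guarantee} can be
achieved deterministically in time $f(k,d,\eps)N^{O(1)}$ for a computable
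function $f$. The three consequences in Theorem~\ref{thm:epas} hold with
parameter $k+d$.
\end{corollary}

\section{Hardness under Unbounded Two-Way Index}
\label{sec:hard}

A long two-way semi-ladder contains one of two regular patterns. We show that
either pattern can represent a variable of a constraint satisfaction problem.

\begin{lemma}[Two patterns]
\label{lem:patterns}
Let $\cC$ be hereditary and of unbounded two-way index. Then one of the following
statements holds for every $n$.
\begin{enumerate}
\item[(a)] Some member of $\cC$ has sets $S_1,\ldots,S_n$ and elements
  $u_0,\ldots,u_n$ such that $u_a\in S_j$ exactly when $j\ne a$.
\item[(b)] Some member of $\cC$ has sets $S_1,\ldots,S_n$ and elements
  $u_0,\ldots,u_n,v_1,\ldots,v_{n+1}$ such that $u_a\in S_j$ exactly when $j>a$,
  and $v_a\in S_j$ exactly when $j<a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a long two-way semi-ladder and drop its two ends. Each remaining set $S_i$
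misses an element $u_i$ of all later sets and an element $v_i$ of all earlier
sets. Color a pair $j<i$ by whether $u_i\in S_j$ and whether $v_j\in S_i$. By
Ramsey's theorem, there is a monochromatic subsequence of length $n+2$. Index it
by $0,\ldots,n+1$. If the first membership always holds, then the elements $u_i$
give (a). If the second always holds, then the elements $v_i$ give (a).
Otherwise we have (b). One of the two outcomes occurs for infinitely many $n$,
and hence for all $n$.
\end{proof}

\paragraph*{Construction.}
We reduce from \textsc{Multicolored Clique}, which is
$\Wone$-hard~\cite{Cygan}. We may assume that every two color classes are joined
by an edge. Introduce a \emph{vertex variable} for each color class, ranging over
its vertices. Introduce an \emph{edge variable} for each pair of classes, ranging
over the edges between them. By repeating values, identify every domain with
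$[n]$. Let $x$ be a vertex variable, and let $y$ be an edge variable whose pair
includes the class of $x$. Call $(x=a,\,y=b)$ \emph{forbidden} if vertex $a$ is
not an endpoint of edge $b$. A multicolored clique exists exactly when some
assignment avoids all forbidden pairs.

We express this condition by clauses. In case (a) of Lemma~\ref{lem:patterns},
each forbidden pair gives the clause
\[
  (x\ne a)\vee(y\ne b).
\]
In case (b), add a copy $z'$ of every variable $z$, together with the
\emph{order clauses}
\[
  (z>a)\vee(z'<a+1)\qquad(a\in[n]).
\]
Each forbidden pair now gives the clause
\[
  (x<a)\vee(x'>a)\vee(y<b)\vee(y'>b).
\]

In both cases, let $k$ be the total number of variables, including copies. The
ground set consists of the clauses and one \emph{marker} for each variable. For
every variable $z$ and every $j\in[n]$, the set $S_{z,j}$ contains the marker of
$z$ and the clauses whose literal on $z$ is true when $z=j$.

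\begin{claim}
\label{clm:equiv}
The ground set can be covered by $k$ sets if and only if the graph has a
multicolored clique.
\end{claim}

\begin{proof}
Because of the markers, a cover by $k$ sets is the same as an assignment that
satisfies all clauses. This proves the claim in case (a).

In case (b), an assignment that avoids the forbidden pairs satisfies all clauses
once we set $z'=z$ for every $z$. Conversely, suppose that all clauses are
satisfied. The order clause in which $a$ is the value of $z$ shows that $z'\le z$.
If a pair $(x=a,\,y=b)$ of the assignment were forbidden, then all four literals
of its clause would be false.
\end{proof}

\begin{claim}
\label{clm:member}
The set system lies in $\cC^{(k)}$. If $\cC$ is closed under disjoint unions,
then it lies in $\cC^{(4)}$.
\end{claim}

\begin{proof}
A clause has at most one literal on a given variable $z$. Hence each element
covered by the family $\{S_{z,j}:j\in[n]\}$ has the same membership pattern in
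this family as an element in Lemma~\ref{lem:patterns}; the marker corresponds to
$u_0$. Since $\cC$ is hereditary, the reduced form of the family lies in $\cC$.

Divide the variables into vertex variables, edge variables, and the copies of
each kind. No element involves two variables of the same kind. So the reduced
form of each kind is a disjoint union of members of $\cC$.
\end{proof}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $\cC$ be a hereditary class of set systems, and consider inputs from
$\cC^{(r)}$ with parameter $k+r$.
\begin{enumerate}
\item If $\cC$ has bounded two-way index, then guarantee \eqref{eq:guarantee} can
  be achieved deterministically in time $f(k,r,\eps)N^{O(1)}$ for a computable
  function $f$. In particular, \SC{} is FPT, weighted \MUC{} has an EPAS, and
  weighted \PSC{} can be solved with $k+1$ sets in FPT time.
\item Otherwise, \SC{} is $\Wone$-hard. Unless $\FPT=\Wone$, there is no
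  finite-factor FPT approximation for \MUC, and no FPT algorithm solves \PSC{}
  with $k+1$ sets, even for unit weights. If $\cC$ is closed under disjoint
  unions, these statements hold with $r=4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Observation~\ref{obs:index} and
Corollary~\ref{cor:twoway}. In part (2), Claims~\ref{clm:equiv}
and~\ref{clm:member} prove that \SC{} is $\Wone$-hard. A finite-factor
approximation returns a complete cover whenever $\OPT=0$, so it would decide \SC.

For \PSC, take two disjoint copies of the construction, with budget $2k$ and
target $t=0$. This instance lies in $\cC^{(2k)}$, and it lies in $\cC^{(4)}$ if
$\cC$ is closed under disjoint unions. If the graph has a multicolored clique,
then $2k$ sets cover the instance. If it has none, then every cover uses at least
$2k+2$ sets. An algorithm allowed $2k+1$ sets would distinguish the two cases.
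\end{proof}

The dichotomy can also be stated for parameters. Call an isomorphism-invariant
function $p$ from set systems to nonnegative integers \emph{admissible} if it has
three properties. Deleting sets or elements does not increase $p$. The value of
$p$ on a system is bounded by a computable function of its value on the reduced
form. Finally, $p(U,\cS_1\cup\cS_2)$ is bounded by a computable function of
$p(U,\cS_1)$ and $p(U,\cS_2)$. Element frequency, semi-ladder index, two-way
index, and VC dimension are all admissible.

\begin{corollary}
\label{cor:parameter}
For every admissible parameter $p$, the two-way index is bounded by a function of
$p$, or else \SC{} is $\Wone$-hard with parameter $k+p$.
\end{corollary}

\begin{proof}
If there is no such function, then for some constant $c$ the hereditary class
$\cC$ of systems with $p\le c$ has unbounded two-way index. On $\cC^{(k)}$, the
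parameter $p$ is bounded by a computable function of $k$. Now apply
Claims~\ref{clm:equiv} and~\ref{clm:member}.
\end{proof}

\section{Approximation on Arbitrary Hereditary Classes}
\label{sec:general}

We now drop the unions and assume only that \SC{} is FPT on the class itself. The
parameter is $k$, and all algorithms in this section may be randomized with
bounded error. An algorithm that decides \SC{} on a hereditary class can also find
a cover, by deleting sets for as long as a cover of size at most $k$ remains.

\subsection{Approximating the Uncovered Weight}

\begin{theorem}
\label{thm:linear}
For every hereditary class $\cC$, the following are equivalent for bounded-error
randomized algorithms.
\begin{enumerate}
\item \SC{} is FPT on $\cC$.
\item Weighted \MUC{} has a finite-factor FPT approximation on $\cC$.
\item For every fixed $\delta>0$, weighted \MUC{} has an FPT
  $(1+\delta k)$-approximation on $\cC$.
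\end{enumerate}
In (3), the exponent of $N$ is $O(1+1/\delta)$.
\end{theorem}

\begin{proof}
Only the implication from (1) to (3) needs proof. First test whether $\OPT=0$. If
not, try all powers of two $t\le2w(U)$, and consider the one with
$\OPT\le t<2\OPT$. Let $c=\lceil4/\delta\rceil$ and
$L=\lceil\log_2(|\cS|+1)\rceil$. Let $q$ be the least power of two with
$q\ge\max\{2,|U|\}$.

Sample a set $X\subseteq U$ as follows. Every element of weight greater than $t$
belongs to $X$. For each other element $u$, perform $cL\lceil qw(u)/t\rceil$
independent trials with success probability $1/q$, and put $u$ in $X$ if one of
them succeeds. Then look for $k$ sets that cover $X$. This is an instance of \SC{}
in $\cC$.

Let $Z$ be the set missed by an optimal solution. Since $w(Z)\le t$ and
$|Z|\le q$, its elements receive at most $2cLq$ trials in total. Hence
$X\cap Z=\emptyset$ with probability at least $(1-1/q)^{2cLq}\ge2^{-4cL}$.
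Condition on this event, under which a cover of $X$ exists.

Call a solution \emph{bad} if it misses weight greater than $\OPT+(k+1)t/c$. A bad
solution misses weight greater than $(k+1)t/c$ outside $Z$. So it covers $X$ with
conditional probability at most $(1-1/q)^{(k+1)Lq}\le2^{-(k+1)L}$. There are at
most $2^{kL}$ solutions. Thus, with conditional probability at least $1/2$, no bad
solution covers $X$. In that case the cover found misses weight at most
$(1+2(k+1)/c)\OPT\le(1+\delta k)\OPT$.

Repeat the experiment $2^{4cL+2}=N^{O(c)}$ times and keep the best solution. Some
repetition succeeds with probability at least $1-e^{-2}$. The error of the \SC{}
algorithm can be made negligible by repetition.
\end{proof}

\subsection{Approximating the Number of Sets}

Badanidiyuru, Kleinberg, and Lee~\cite{BKL} gave a $(1-\eta)$-approximation for
\textsc{Maximum Coverage} in VC dimension $d$, with running time
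$f(k,d,\eta)N^{O(1)}$. It extends to weighted instances as follows. Delete the
elements that lie in no set, and let $\gamma$ be the largest weight of a set. Round
the weights down to multiples of $\eta\gamma/(2|U|)$, replace each element by the
corresponding number of copies, and run the scheme with accuracy $\eta/2$.

\begin{theorem}
\label{thm:twok}
Let $\cC$ be a proper hereditary class on which \SC{} is FPT. Then weighted \PSC{}
on $\cC$ can be solved with $2k$ sets in randomized FPT time.
\end{theorem}

\begin{proof}
Every set system can be obtained from a large power set by deleting sets and
elements. Hence $\cC$ has bounded VC dimension. We may assume that the target
$t\ge\OPT$ is an integer. We first meet it with $2k+1$ sets.

Let $C$ be the union of an optimal solution, and put $\eta=1/(2(k^2+k+1))$.
Maintain a solution $T$ with deficit $D=\miss(T)-t$, and stop if $D\le0$. The set
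$C$ contains weight at least $D$ that $T$ misses. So the \textsc{Maximum Coverage}
scheme finds $k$ further sets that cover at least $(1-\eta)D$ of the missed weight.
Let $Y$ consist of the elements missed by all $2k$ sets. Then $D'=w(Y)-t$ is at
most $\eta D$. If some set $S$ satisfies $w(S\cap Y)\ge D'$, add it and stop.

Otherwise $D'>0$ and $w(C\cap Y)\le kD'$. The weight that the optimum misses
outside $Y$ is then
\[
  w(U\setminus C)-w(Y\setminus C)\le t-(t+D'-kD')\le kD'.
\]
Apply Theorem~\ref{thm:linear} with $\delta=1$ to the instance on $U\setminus Y$.
The resulting $k$ sets miss total weight at most
\[
  w(Y)+(k+1)kD'=t+(k^2+k+1)D'\le t+D/2.
\]
Replace $T$ by these sets and repeat. The deficit is an integer and is at least
halved each time, so the process stops after polynomially many iterations. The
error of each randomized call can be made negligible by repetition.

To obtain $2k$ sets, guess one set of the optimal solution and delete its elements.
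If $k=1$, this set suffices. Otherwise, run the procedure with budget $k-1$. The
total number of sets is at most $1+2(k-1)+1=2k$.
\end{proof}

\section{Conclusion}

On unions of families from a hereditary class, and assuming $\FPT\ne\Wone$, one
pattern decides whether \SC{} is FPT, whether the uncovered weight has an EPAS,
and whether one extra set suffices to meet a coverage target in FPT time. The
pattern is the two-way semi-ladder. When its length is bounded, one algorithm
provides all three guarantees.

Two questions remain open. The first is how large the Helly number can really be
at two-way index $d$; our upper bound is of tower type. The second concerns single
hereditary classes. We have shown that an FPT algorithm for \SC{} on such a class
gives the ratio $1+\delta k$. We do not know whether it always gives an EPAS.

\end{document}
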